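# Learning Many Tasks with One Annotator: The Exact Price of Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shared-annotator model of Cohen and Crammer, $K$ online classifiers predict on every round, but only one receives its label. We determine what this costs. Apart from a start-up term, the cost is governed by how often the best classifiers of different tasks err *on the same round*. We give an algorithm whose zero-one regret is bounded, on every sequence, by the cost of the best query schedule in hindsight. Up to a universal constant and the start-up term, this bound is optimal for all classes of finite Littlestone dimension at least two, every constraint on the annotator, and every pattern of errors, even among algorithms that are told the pattern. For large classes of experts we also find the exact constant. With $N$ experts per task and $L$ errors, at most $c\le K/2$ per round, the minimax regret is asymptotically $\sqrt{2cKL\ln N}$, against $\sqrt{KL\ln N}$ when all labels are revealed. One annotator can serve any number of independent tasks at the fully supervised rate, provided their best error rates have a bounded sum.

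## 1 Introduction

A person who supervises many classifiers can check only a few of their predictions. Cohen and Crammer [8] modeled this by $K$ online learners that compete for one label per round. They asked whether such a system can do about as well as one that sees every label. Their mistake bound contains a factor that depends on the run and may be as large as $K$. In their experiments it was closer to one. This left open which property of the data makes sharing cheap, and how cheap it can be.

The number of errors of the best classifiers does not settle the question. If all tasks are hard at the same moments, the annotator must be split $K$ ways. If they are hard at different moments, it could attend to each in turn. The difficulty is that the algorithm is not told which moments are hard. Its own uncertainty is an unreliable guide, since it may be unsure about many tasks when the best classifiers are right on all of them.

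We show that this missing knowledge does not affect the leading term of the regret. Our algorithm, SOAP (Sharing One Annotator with Prices), competes with a schedule designed with advance knowledge of the errors. We prove matching lower bounds for each error pattern separately. We then derive the price of sharing for sequences with few simultaneous errors and for independent tasks, and close with related work.

## 2 Problem Setting

There are $K$ tasks and $n$ rounds. Task $i$ has a class $H_i$ of at least two classifiers with values in $\{-1,+1\}$. On round $t$ the environment picks inputs $x_{i,t}$ and labels $y_{i,t}$. The algorithm sees the inputs and predicts all $K$ labels. It then selects a set of tasks from a fixed family $\mathcal A$ and sees only their labels. We write $Z_{i,t}=1$ if task $i$ is selected and $M_{i,t}=1$ if its prediction is wrong.

The family $\mathcal A$ contains all singletons and is closed under taking subsets. Let $Q$ be the convex hull of its indicator vectors, which is the set of achievable query probabilities. An annotator with $\kappa$ labels per round has $Q=\{q\in[0,1]^K:\sum_iq_i\le\kappa\}$. The basic model of [8] is $\kappa=1$. Other families describe unequal labeling times, or several annotators with different skills.

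For a comparator $h=(h_1,\dots,h_K)$ with $h_i\in H_i$, let $e_{i,t}=1$ if $h_i(x_{i,t})\ne y_{i,t}$, and $0$ otherwise. The regret is
$$R(h)=\mathbb E\sum_{i,t}(M_{i,t}-e_{i,t}).$$
The environment may be randomized and may react to earlier rounds. Let $\beta_{i,t}$ be the probability that $e_{i,t}=1$, given the earlier rounds and the current inputs. On a *fixed sequence*, chosen before the game, $\beta=e$.

Given complexities $d_1,\dots,d_K>0$, define
$$\Phi(\beta)=\inf_{q_1,\dots,q_n\in Q}\ \sum_{i=1}^K\sqrt{2d_i\sum_{t=1}^n\frac{\beta_{i,t}^2}{q_{i,t}}}\,,\qquad B=\min_{f\in Q}\sum_{i=1}^K\frac{d_i}{f_i}. \tag{1}$$
Here and below, vectors in denominators are strictly positive. On a fixed sequence, $\sum_te_{i,t}/q_{i,t}$ bounds the variance of the importance-weighted error count of $h_i$. Thus $\Phi$ is the cost of the best schedule in hindsight. The start-up term $B$ does not depend on the data. For $\kappa=1$ it equals $(\sum_i\sqrt{d_i})^2$.

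Since $\inf_{\mu>0}(d/\mu+\mu S/2)=\sqrt{2dS}$, we have $\Phi=\inf_{\mu>0}\Psi_\mu$, where
$$\Psi_\mu(\beta)=\sum_i\frac{d_i}{\mu_i}+\frac12\sum_tC_\mu(\beta_t),\qquad C_\mu(v)=\inf_{q\in Q}\sum_i\frac{\mu_iv_i^2}{q_i}. \tag{2}$$

A *pattern* is a set $P$ of cells $(i,t)$, and we put $\Phi_P=\Phi(\frac12\mathbf 1_P)$. The pair of an environment and a comparator *respects* $P$ if always $\beta\le\frac12\mathbf 1_P$. That is, the comparator is no worse than a coin on $P$ and is correct elsewhere. Let $R^*(P)$ be the minimax regret over such pairs, when the algorithm knows $P$.

Finally, the Littlestone dimension $\mathrm{Ldim}(H)$ is the largest depth of a complete binary tree of inputs in which the signs along each path agree with some member of $H$.

## 3 SOAP: Sharing One Annotator with Prices

Each task has two components. The first is a *base learner* for examples with weights $b_t\ge0$, which are revealed after the prediction. If it errs with probability $\ell_t$, we require, for every weighted sequence and every member of $H_i$,
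$$\sum_tb_t(\ell_t-e_t)\le d_i+\frac18\sum_tb_t^2,\qquad\text{where } d_i\ge\tfrac12 . \tag{3}$$
The second is a *committee* of $N_i$ experts, one of which predicts as $h_i$ does. We use two instances.

* **Finite classes, any environment.** The committee is $H_i$. By Hoeffding's lemma, exponential weights satisfies (3) with $d_i=\ln|H_i|$.
* **Littlestone classes, fixed sequences.** There are at most $(n+1)^{\mathrm{Ldim}(H_i)}$ experts, each seeing only inputs, such that on every input sequence each member of $H_i$ agrees with one of them [2]. Appendix A.4 derives (3) with $d_i=O(\mathrm{Ldim}(H_i))$ from [1].

Let $\bar B$ be $B$ computed with $\max\{d_i,\ln N_i\}$ in place of $d_i$, and let $f$ attain it. In the first instance $\bar B=B$.

The committee's majority vote makes the prediction unless it defers to the base learner. Deferring uses the annotator's time and carries a price $w_i$. The price is also charged to every committee member that errs. The committee thereby learns to be right on crowded rounds whenever the comparator is right on them.

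> **Parameters:** $\gamma\in(0,\frac14]$ and rates $0<\lambda_i\le\gamma f_i$. Put $Q_\gamma=\gamma f+(1-\gamma)Q$ and $\eta_i=\gamma^2f_i$.
>
> **Initialize:** every committee member has weight 1.
>
> **for** $t=1,\dots,n$ **do**
> 1. For each task compute the weighted majority label $\bar y_i$, and the fraction $p_i\le\frac12$ of the weight that opposes it.
> 2. Choose $q\in Q_\gamma$ minimizing $\sum_iw_i$, where
> $$w_i=\frac{2\lambda_ip_i}{4p_iq_i+\lambda_i(1-2p_i)}.$$
> 3. With probability $\alpha_i=2q_iw_i/\lambda_i$ follow base learner $i$. Otherwise predict $\bar y_i$.
> 4. Query a random set in $\mathcal A$ that contains each $i$ with probability $q_i$.
> 5. For each queried task, give the example to the base learner with weight $2w_i$. Multiply the weight of each erring committee member by $\exp(-\eta_i(1-\alpha_i+w_i)/q_i)$.
> 6. *(Self-tuning version only.)* If the prices $w_i$ since the last restart sum to at least $16d_i/\lambda_i$, halve $\lambda_i$ and restart base learner $i$.

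**Figure 1:** SOAP. The self-tuning version uses $\gamma=1/8$ and starts from $\lambda_i=f_i/8$.

With $\kappa$ labels per round, Step 2 is water-filling. One takes $q_i=\nu\sqrt{\lambda_i}-\lambda_i\frac{1-2p_i}{4p_i}$, clipped to its allowed interval, for a common level $\nu$. As in [8], tasks with a small margin are queried more often.

## 4 Analysis

Our first theorem says that SOAP competes with the best schedule in hindsight without any information about the errors. The proofs of all four theorems are in Appendix A.

**Theorem 1** *In both instances of Sec. 3, self-tuning SOAP satisfies, for every comparator $h$,*
$$R(h)\le13\,\mathbb E\,\Phi(\beta)+72\bar B .$$

The next theorem shows that $\Phi$ cannot be improved for any pattern.

**Theorem 2** *Let $d_i\ge1$ be integers and let $H_i$ be any classes with $\mathrm{Ldim}(H_i)\ge d_i+1$. For every pattern $P$ and every algorithm, there are a fixed sequence and a comparator $h$ that errs only on $P$ such that*
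$$R(h)\ge(\Phi_P-2B)/16 .$$
*If $\kappa=1$, all $d_i=d$ and $n\ge Kd$, there is also a fixed sequence with an error-free comparator and $R(h)\ge K^2d/8=B/8$.*

We note three consequences. First, take any classes with $2\le\mathrm{Ldim}(H_i)<\infty$, and compute (1) from their Littlestone dimensions. On fixed sequences whose comparator errs only on $P$, we have $\Phi(e)\le2\Phi_P$. The minimax regret on these sequences therefore lies between
$$\Omega(\Phi_P)-O(B)\qquad\text{and}\qquad O\big(\Phi_P+B\ln(n+1)\big),$$
with universal constants. Second, one algorithm attains the upper bound for all patterns at once, whereas the lower bound allows the algorithm to know $P$. Third, for $\kappa=1$, with $N\ge4$ arbitrary experts per task and $n\ge K\log_2N$, both terms are tight and the minimax regret is $\Theta(\Phi_P+K^2\ln N)$.

When the $K$ rates are tuned, the constant in front of $\Phi$ approaches one, and this is optimal.

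**Theorem 3** *Fix $\gamma\in(0,\frac14]$ and $\mu>0$. In both instances of Sec. 3, SOAP with the fixed rates $\lambda_i=\min\{\mu_i,\gamma f_i\}$ satisfies, for every comparator $h$,*
$$R(h)\le\frac{\mathbb E\,\Psi_\mu(\beta)}{1-3\gamma}+\frac{2\bar B}{\gamma^2}.$$

**Theorem 4** *Let $0<\delta\le1/7$. Let $H_i$ consist of $N_i$ arbitrary experts, that is, the coordinate functions on $\{-1,+1\}^{N_i}$, with $d_i=\ln N_i\ge\delta^{-2}\ln(2K/\delta^3)$. Then, for every annotator and every pattern,*
$$(1-7\delta)\,\Phi_P-\frac B{\delta^2}\ \le\ R^*(P)\ \le\ \frac{\Phi_P}{1-3\delta}+\frac{2B}{\delta^2}.$$

The upper bound is Thm. 3 with $\gamma=\delta$, minimized over $\mu$. The algorithm uses $P$ only through these $K$ numbers, and is never told where the noisy cells are.

## 5 From Schedules to Collisions

Let $c_t=\sum_ie_{i,t}$ be the number of comparator errors that collide on round $t$. With $\kappa$ labels per round, a schedule may give probability $\min\{1,\kappa/c_t\}$ to each erring task. Hence
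$$\Phi(e)\le\sum_i\sqrt{2d_i\sum_te_{i,t}\max\{1,c_t/\kappa\}} . \tag{4}$$
If $h_i$ makes $L_i$ errors, the optimal rate with all labels is $\sum_i\sqrt{d_iL_i}$ (take $\kappa=K$ in Sec. 4). Sharing thus weights each error by the number of errors that compete with it for a label.

### 5.1 Bounded Collisions

Let $\kappa=1$ and give each task $N$ arbitrary experts. Let $R^*(L,c)$ be the minimax regret over $n\ge L/c$ rounds when the comparator errs at most $L$ times in total and at most $c$ times on any round.

**Corollary 5** *For fixed integers $1\le c\le K/2$, as $L\to\infty$ and then $N\to\infty$,*
$$R^*(L,c)=(1+o(1))\sqrt{2cKL\ln N}.$$

**Proof:** Put $d=\ln N$. If all $\mu_i=\mu$, then $C_\mu(\beta_t)=\mu(\sum_i\beta_{i,t})^2\le\mu c\sum_i\beta_{i,t}$. So $\mathbb E\Psi_\mu\le Kd/\mu+\mu cL/2$, and Thm. 3 gives the upper bound.

For the lower bound let $n'=K\lfloor L/(cK)\rfloor$. On round $t\le n'$ put the tasks $t+1,\dots,t+2c \pmod K$ in $P$. Each task has $a=2cn'/K$ cells. If a schedule gives the cells of task $i$ total probability $m_i$, then their sum of $1/q_{i,t}$ is at least $a^2/m_i$. Also $\sum_im_i\le n'$. By convexity, $\Phi_P\ge\sqrt{2c^2n'Kd}$.

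Now use the environment built for Thm. 4, whose error probabilities depend only on what the algorithm has seen. On each round, pair up the $2c$ tasks in $P$ and make the two errors of a pair mutually exclusive. This is possible with unchanged marginals, because each is at most $1/2$. The algorithm sees at most one label per round, so the law of its view and its regret are unchanged. The comparator now errs at most $c$ times per round and $cn'\le L$ times in total. ∎

With all labels, a task with $L/K$ errors has optimal regret $(1+o(1))\sqrt{(L/K)\ln N}$ [5], for a total of $\sqrt{KL\ln N}$. The price of sharing is therefore $\sqrt{2c}$, whatever the number of tasks.

### 5.2 Independent Tasks

**Corollary 6** *Suppose the $K$ sequences are drawn before the game, independently of each other, with any dependence across time. Let $L_i=\mathbb E\sum_te_{i,t}$, and suppose $\sum_i\Pr[e_{i,t}=1]\le\rho$ for all $t$. With $\kappa$ labels per round, self-tuning SOAP satisfies*
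$$R(h)\le19\sqrt{1+\rho/\kappa}\ \sum_i\sqrt{d_iL_i}+72\bar B .$$

**Proof:** Apply Thm. 1 and (4) conditionally on the sequences. When $e_{i,t}=1$ we have $\max\{1,c_t/\kappa\}\le1+(c_t-1)/\kappa$. Independence gives $\mathbb E[e_{i,t}(c_t-1)]\le\rho\,\mathbb E e_{i,t}$. Jensen's inequality finishes the proof. ∎

The capacity needed for the fully supervised rate is thus proportional to the sum of the best error rates. For example, a hundred independent tasks with one percent error have $\rho=1$.

### 5.3 Linear Classifiers

As in [8], consider a fixed sequence with $\|x_{i,t}\|\le X$ and comparators $\|u_i\|\le U_i$, where $XU_i\ge1$. Let $v_{i,t}$ indicate a margin error, $y_{i,t}u_i^\top x_{i,t}<1$. Following [2], create one expert for each set of at most $X^2U_i^2$ rounds. The expert runs a Perceptron, and on exactly those rounds it flips the prediction and updates toward the flipped label. By the Perceptron mistake bound, some expert is correct on all rounds with $v_{i,t}=0$.

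Thm. 1, with $d_i=X^2U_i^2\ln(n+1)$, then bounds the expected number of mistakes by $\sum_{i,t}v_{i,t}+13\Phi(v)+72B$. Margin errors enter with coefficient one. Unlike the algorithm of [8], this one is not computationally efficient.

## 6 Related Work and Conclusion

Most work on online multi-task learning couples the tasks through a loss [9] or through their parameters [4]. Coupling through the annotator is due to Cohen and Crammer [8], whose hinge-loss analysis builds on selective sampling [6].

For zero-one regret, the best earlier guarantee we know comes from giving each task a fixed share of the labels and applying the small-loss bound for label-efficient prediction [7]. Up to logarithms, this is (1) restricted to schedules that are constant in time. For equal tasks with few collisions, its leading term exceeds ours by a factor of order $\sqrt K$. For a single task, Castro et al. [3] query according to weighted disagreement and keep the worst-case regret. Hanneke [10] shows, for i.i.d. data, that the leading term of the number of labels needed shrinks in proportion to the best error rate. Neither work has streams that compete for a label within a round.

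Several of our tools have earlier sources. A majority vote that steps aside at random, analyzed through the mix loss, is the abstention method of Neu and Zhivotovskiy [11]. Isolating the hard inputs is central to [10]. The schedule in (1) is a form of Neyman allocation [12]. Thm. 2 uses Assouad's method on a Littlestone tree, with blocks as in [2]. Thm. 4 uses the idea of the strong converse for channels with feedback [14], and Appendix A.4 uses the relaxation method of [13]. The new elements are the price, which converts congestion among the learners into congestion among the comparators, and the adversary's allocation rule in Lemma 9.

To conclude, the leading term of the regret with a shared annotator is $\Phi$, and it reduces to the fully supervised rate when errors rarely collide. Three limitations remain. The bounds hold in expectation for each fixed comparator. We matched the start-up term only for equal expert classes and $\kappa=1$. The running time is at least linear in the committee sizes, so an efficient version for linear classifiers is open.

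## A Supplementary Material

### A.1 Proofs of Thm. 1 and Thm. 3

We drop indices when they are clear, and put $g=1-\alpha+w$. The definitions, together with $\lambda\le\gamma f\le q$, give
$$\alpha=\frac{4pq}{4pq+\lambda(1-2p)}\in[0,1],\quad w\le\frac\alpha2,\quad 0\le g\le1,\quad gp=\frac w2,\quad\frac{\partial w}{\partial q}=-\frac{2w^2}\lambda. \tag{5}$$

**Lemma 7** *On every round, for all $v\in\mathbb R_+^K$ and $k>0$,*
$$\sum_iw_i(v_i-k)\le\frac{C_\lambda(v)}{8k(1-\gamma)} .$$

**Proof:** Let $q^*\in Q$ be positive. The first-order optimality condition of Step 2, in the direction of $\gamma f+(1-\gamma)q^*$, gives
$$(1-\gamma)\sum_i\frac{w_i^2q_i^*}{\lambda_i}\le\sum_i\frac{w_i^2q_i}{\lambda_i}=\frac12\sum_iw_i\alpha_i\le\frac12\sum_iw_i .$$
By the AM-GM inequality,
$$w_iv_i\le2k(1-\gamma)\frac{w_i^2q_i^*}{\lambda_i}+\frac{\lambda_iv_i^2}{8k(1-\gamma)q_i^*}.$$
Sum over $i$ and take the infimum over $q^*$. ∎

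An *epoch* of a task is a period between restarts. With fixed rates there is a single epoch. Let $T$ be the sum of $d_i/\lambda_i$ over all tasks and all their epochs.

**Lemma 8** *Both versions of SOAP satisfy*
$$R(h)\le\frac{\bar B}{\gamma^2}+\mathbb E\Big[T+\sum_{i,t}w_{i,t}\Big(\beta_{i,t}-\frac{1-2\gamma}4\Big)\Big].$$

**Proof:** Fix a task. Let $\bar M$ indicate that the vote $\bar y$ is wrong. Let $W_t$ be the committee's total weight after round $t$. Let $m$ be the expectation of $-\eta^{-1}\ln(W_t/W_{t-1})$ given the earlier rounds and the current inputs and labels. Put $r=\eta/q\le\gamma$.

If $\bar M=0$, then by (5),
$$m=-\tfrac1r\ln\big(1-p(1-e^{-rg})\big)\ge pg\big(1-\tfrac{rg}2\big)\ge(1-\gamma)\tfrac w2 .$$
If $\bar M=1$, then, using $e^z-1\le z+z^2$ on $[0,1]$,
$$m=g-\tfrac1r\ln\big(1+p(e^{rg}-1)\big)\ge g-pg(1+\gamma)=1-\alpha+(1-\gamma)\tfrac w2 .$$
In both cases $m\ge(1-\alpha)\bar M+(1-\gamma)w/2$.

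We have $W_0=N$. The member that agrees with the comparator gives $W_n\ge\exp(-\eta\sum_tg_te_tZ_t/q_t)$. Hence $\mathbb E\sum_tm_t\le\eta^{-1}\ln N+\mathbb E\sum_tg_te_t$, and so
$$\mathbb E\sum_t(1-\alpha_t)(\bar M_t-e_t)\le\frac{\ln N}\eta+\mathbb E\sum_tw_t\Big(e_t-\frac{1-\gamma}2\Big). \tag{6}$$

Next apply (3) in each epoch with $b_t=2w_tZ_t$, divide by the epoch's rate, and sum over epochs. The conditional mean of $b_t/\lambda$ is $\alpha_t$. That of $b_t^2/(8\lambda)$ is $w_t\alpha_t/4\le w_t/4$. Therefore
$$\mathbb E\sum_t\alpha_t(\ell_t-e_t)\le\mathbb E\Big[\sum_{\text{epochs}}\frac d\lambda+\sum_t\frac{w_t}4\Big]. \tag{7}$$

The algorithm errs with probability $(1-\alpha_t)\bar M_t+\alpha_t\ell_t$. Also $\mathbb E[w_te_t]=\mathbb E[w_t\beta_t]$, because $w_t$ is determined by the earlier rounds and the current inputs. Add (6) and (7), and sum over tasks. ∎

**Proof of Thm. 3:** Here $T\le\sum_id_i/\mu_i+\bar B/\gamma$. Apply Lemma 7 with $v=\beta_t$ and $k=(1-2\gamma)/4$. Since $C_\lambda\le C_\mu$ and $(1-\gamma)(1-2\gamma)\ge1-3\gamma$, Lemma 8 gives the claim. ∎

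**Proof of Thm. 1:** The first epochs contribute at most $8\bar B$ to $T$. A later epoch with rate $\lambda$ follows one whose prices sum to at least $8d_i/\lambda$. Hence $T\le8\bar B+\frac18\sum_{i,t}w_{i,t}$, and Lemma 8 with $\gamma=1/8$ yields
$$R(h)\le72\bar B+\mathbb E\sum_{i,t}w_{i,t}\big(\beta_{i,t}-\tfrac1{16}\big).$$

Fix a run and any $\mu>0$. Call a cell *early* if its current rate exceeds $\mu_i$. Since $w\le\frac12$ and $d_i/\lambda\ge4$, the prices of an epoch sum to at most $(16+\frac18)d_i/\lambda$. The rates halve, so the early prices of task $i$ sum to at most $33d_i/\mu_i$.

On each round apply Lemma 7 with $k=1/16$, and with $v$ equal to $\beta_t$ except that its early coordinates are set to zero. Then $C_\lambda(v)\le C_\mu(\beta_t)$, so
$$\sum_{i,t}w_{i,t}\big(\beta_{i,t}-\tfrac1{16}\big)\le33\sum_i\frac{d_i}{\mu_i}+\frac{16}7\sum_tC_\mu(\beta_t)\le13\,\Psi_{13\mu/33}(\beta).$$
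This holds for all $\mu$ on every run. The left side is therefore at most $13\Phi(\beta)$. ∎

### A.2 Proof of Thm. 2

**Choosing the biases.** Let $f$ attain $B$. Tasks with no cell in $P$ are omitted from the sums below. Let $q^*$ minimize $\sum_i\sqrt{d_iS_i}$ over schedules with values in $(f+Q)/2$, where $S_i=\sum_{t:(i,t)\in P}1/q_{i,t}$. Call the minimum $\Gamma$, and put $\lambda_i=\sqrt{d_i/S_i}$ at $q^*$. Then
$$\Gamma=\sum_P\lambda_i/q^*_{i,t}\ge\sqrt2\,\Phi_P .$$
The partial derivatives at $q^*$ are $-\lambda_i/(2q_{i,t}^{*2})$. Comparing with the schedule $(f+Z_t)/2$ shows that every feasible sequence of queries satisfies
$$\sum_P\lambda_iZ_{i,t}/q_{i,t}^{*2}\le2\Gamma . \tag{8}$$

Keep the cells of $P$ with $\lambda_i\le q^*_{i,t}$, and give them the bias $\epsilon_{i,t}=\lambda_i/(8q^*_{i,t})\le1/8$. Over the discarded cells of task $i$,
$$\sum\lambda_i/q^*_{i,t}\le\sum\lambda_i^2/q^{*2}_{i,t}\le2\lambda_i^2S_i/f_i=2d_i/f_i.$$
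So the biases sum to at least $(\Gamma-2B)/8$.

Split the kept cells of task $i$ into consecutive blocks, closing a block when its total bias reaches $1/(8\lambda_i)$. The task's total bias is at most $d_i/(8\lambda_i)$, so there are at most $d_i$ blocks. Each block has total bias at most $1/(4\lambda_i)$, because $\lambda_i\le1$ whenever a cell is kept.

**The sequence.** For each task take a Littlestone tree of depth $d_i+1$ and independent uniform signs $\sigma_1,\dots,\sigma_{d_i}$. Let $h_i$ realize the path $(+1,\sigma_1,\dots,\sigma_{d_i})$. In block $k$ show the node reached by $(+1,\sigma_1,\dots,\sigma_{k-1})$. Label it $\sigma_k$ with probability $\frac12+\epsilon_{i,t}$, independently. In all other cells show the root with label $+1$. The comparator errs only on $P$, and the other cells contribute nonnegative regret.

**The regret.** Within a block, let $m$ be the posterior mean of its sign given the algorithm's view. It is a martingale that starts at zero and moves only when a label $y$ of the block is seen. It then becomes $(m+2\epsilon y)/(1+2\epsilon ym)$. This step has conditional variance
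$$\frac{4\epsilon^2(1-m^2)^2}{1-4\epsilon^2m^2}\le4\epsilon^2.$$
So throughout the block $\mathbb E m^2\le4\,\mathbb E\sum_{\text{block}}Z\epsilon^2$.

In a kept cell the algorithm errs with conditional probability at least $\frac12-\epsilon|m|$, and the comparator with probability $\frac12-\epsilon$. The difference is at least $\epsilon(1-m^2)/2$. Summing over blocks and using (8), the average regret is at least
$$\frac{\Gamma-2B}{16}-\mathbb E\sum_{\text{kept}}\frac{Z_{i,t}\epsilon_{i,t}^2}{2\lambda_i}\ \ge\ \frac{\Gamma-2B}{16}-\frac\Gamma{64}\ \ge\ \frac{\Phi_P-2B}{16}.$$
The sequence was drawn independently of the algorithm, so some realization attains this value.

For the second claim use $d$ blocks of $\lceil K/2\rceil$ rounds, common to all tasks, with noiseless labels. Before each round, more than $K/2$ tasks have not been queried in the current block. Each of them errs with probability $1/2$. The total is at least $K^2d/8$. ∎

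### A.3 Proof of Thm. 4

It remains to prove the lower bound. The adversary has an information budget $d_i$ for each task, and must spend it without knowing the future queries. Let $Q_\delta=\delta f+(1-\delta)Q$.

**Lemma 9** *There is a rule that receives $q'_1,\dots,q'_n\in Q_\delta$ one at a time, and answers each $q'_t$ with numbers $\epsilon'_{i,t}\ge0$ that vanish off $P$, such that always*
$$\sum_t2q'_{i,t}\epsilon_{i,t}'^2\le d_i\ \text{ for all } i,\qquad\sum_{i,t}\epsilon'_{i,t}\ge\Phi_P .$$

**Proof:** Write $I_{i,t}=\mathbf 1_P(i,t)$. For remaining budgets $b\ge0$, define
$$V_t(b)=\min_{q_t,\dots,q_n\in Q_\delta}\sum_i\sqrt{\frac{b_i}2\sum_{s\ge t}\frac{I_{i,s}}{q_{i,s}}},\qquad V_{n+1}=0 .$$
Given $q'_t$, consider, for $0\le a\le b$,
$$J(a;q_{t+1},\dots,q_n)=\sum_i\Bigg(\sqrt{\frac{a_iI_{i,t}}{2q'_{i,t}}}+\sqrt{\frac{b_i-a_i}2\sum_{s>t}\frac{I_{i,s}}{q_{i,s}}}\Bigg).$$
This function is continuous and concave in $a$. It is convex in $q$, since each second root is a Euclidean norm of nonnegative convex functions. By the minimax theorem, and the equality case of Cauchy–Schwarz in each $a_i$,
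$$\max_a\min_qJ=\min_q\sum_i\sqrt{\frac{b_i}2\Big(\frac{I_{i,t}}{q'_{i,t}}+\sum_{s>t}\frac{I_{i,s}}{q_{i,s}}\Big)}\ge V_t(b).$$
The rule spends a maximizing $a$ and outputs $\epsilon'_{i,t}=\sqrt{a_iI_{i,t}/(2q'_{i,t})}$. Then $\sum_i\epsilon'_{i,t}+V_{t+1}(b-a)\ge V_t(b)$. Start from $b=d$, sum over $t$, and use $V_1(d)\ge\Phi_P$. ∎

**The environment.** Let $\mathcal F_t$ be the algorithm's view after round $t$: the inputs, its own actions, and the labels it received. We identify the algorithm with the conditional law of its actions given its view and the current inputs.

Draw the experts $h_i$ uniformly and independently. Off $P$, all experts and the label equal $+1$. On $P$, the advice vector $x_{i,t}$ is uniform and independent of everything before it. The vector $q_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]$ lies in $Q$, and is unchanged by further conditioning on $h$.

Feed $q'_t=\delta f+(1-\delta)q_t$ to Lemma 9. Set $\epsilon_{i,t}=(1-5\delta)\epsilon'_{i,t}$ if $\epsilon'_{i,t}\le\delta$, and $\epsilon_{i,t}=0$ otherwise. On $P$, the label agrees with $h_i$ with probability $\frac12+\epsilon_{i,t}$, independently. For each $h$, this environment respects $P$.

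A discarded value satisfies $\epsilon'\le\epsilon'^2/\delta\le q'\epsilon'^2/(\delta^2f_i)$. So on every run
$$\sum_t2q_{i,t}\epsilon_{i,t}^2\le(1-5\delta)d_i,\qquad\sum_{i,t}\epsilon_{i,t}\ge(1-5\delta)\Big(\Phi_P-\frac B{2\delta^2}\Big). \tag{9}$$

**The posterior stays diffuse.** Fix a task and drop its index. Put
$$\Lambda_t(j)=\prod_{s\le t}\big(1+2\epsilon_sZ_sy_sx_s(j)\big),$$
and let $\bar\Lambda_t$ be its average over $j$. The biases are functions of the view, so the likelihood factors over tasks. The posterior of $h$ is therefore $\pi_t(j)=\Lambda_t(j)/(N\bar\Lambda_t)$.

In a cell of $P$, given $\mathcal F_{t-1}$ and the inputs, the label equals $y$ with probability $\frac12+\epsilon_tym_t$, where $m_t=\sum_j\pi_{t-1}(j)x_t(j)$. Since $\bar\Lambda_t/\bar\Lambda_{t-1}=1+2\epsilon_tZ_ty_tm_t$, the process $1/\bar\Lambda_t$ is a martingale.

Given $h$ and $\mathcal F_{t-1}$, the sign $y_tx_t(h)$ is independent of $Z_t$. Hence the conditional mean of $(\Lambda_t(h)/\Lambda_{t-1}(h))^\delta$ is
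$$1+q_t\Big(\frac{(1+2\epsilon_t)^{1+\delta}+(1-2\epsilon_t)^{1+\delta}}2-1\Big)\le\exp\Big(\frac{\delta(1+\delta)}{1-\delta}\,2q_t\epsilon_t^2\Big).$$
Here we used the binomial series, the bound $|\binom{1+\delta}k|\le\delta(1+\delta)/2$ for $k\ge2$, and $4\epsilon_t^2\le\delta$. Dividing $\Lambda_t(h)^\delta$ by the product of these exponentials gives a supermartingale.

Apply Ville's maximal inequality to both processes at level $e^{\delta^2d}$. Use (9) and $(1+\delta)(1-5\delta)\le(1-\delta)(1-3\delta)$. With probability at least $1-2e^{-\delta^2d}$, for all $t$,
$$\bar\Lambda_t>e^{-\delta d},\qquad\Lambda_t(h)<e^{(1-2\delta)d},\qquad\text{and so}\quad\pi_t(h)<e^{-\delta d}\le\delta^2 .$$

At the first time that some expert has posterior at least $\delta^2$, that expert is $h$ with conditional probability at least $\delta^2$. Such a time therefore exists with probability at most $2e^{-\delta^2d}/\delta^2\le\delta/K$. By a union bound, with probability at least $1-\delta$, all posterior masses of all tasks stay below $\delta^2$.

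**The regret.** The advice is uniform, so $\mathbb E[m_t^2\mid\mathcal F_{t-1}]=\|\pi_{t-1}\|_2^2$. Given $\mathcal F_{t-1}$, a cell of $P$ thus has regret at least
$$\epsilon_t\big(1-\mathbb E[|m_t|\mid\mathcal F_{t-1}]\big)\ge\epsilon_t(1-\|\pi_{t-1}\|_2).$$
The right side is always nonnegative, and it is at least $(1-\delta)\epsilon_t$ on the event above. Cells off $P$ have nonnegative regret. By (9), the regret averaged over $h$ is at least
$$(1-\delta)^2(1-5\delta)\Big(\Phi_P-\frac B{2\delta^2}\Big)_+\ge(1-7\delta)\Phi_P-\frac B{\delta^2}.$$
Some $h$ attains this value. ∎

### A.4 Base Learners for Littlestone Classes

Let $D=\mathrm{Ldim}(H)$. Alon et al. [1] prove that there is a universal constant $C_0\ge1$ with the following property. If $\xi_1,\dots,\xi_k$ are independent uniform signs, and each $x_s$ is a function of $\xi_1,\dots,\xi_{s-1}$, then
$$\mathbb E\sup_{h\in H}\sum_{s\le k}\xi_sh(x_s)\le C_0\sqrt{Dk}. \tag{10}$$
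We deduce (3) with $d=5C_0^2D$.

A *walk* is a finite binary tree whose internal nodes each carry an input $x$ and two steps $z^-<0<z^+$. The steps are taken with the probabilities that give mean zero. Let $v=\mathbb E\sum_sz_s^2$. We claim that
$$\mathbb E\sup_h\sum_sz_sh(x_s)\le3C_0\sqrt{Dv}. \tag{11}$$

By continuity and scaling, we may assume that the tree is nonempty and the steps are integers, so that $v\ge1$. Replace each step by a simple random walk on the same input, stopped on reaching $z^-$ or $z^+$. Its mean duration is $|z^-|z^+=\mathbb E z^2$, so the total duration has mean $v$. Cut time into blocks of length $\lceil v\rceil\le2v$. The expected number of blocks that begin is at most two. A supremum of martingales is a submartingale. So by optional stopping and (10), each block that begins contributes at most $C_0\sqrt{2Dv}$ in conditional expectation. This proves (11).

For a bounded function $F:H\to\mathbb R$, let
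$$U(F)=\sup_{\text{walks}}\mathbb E\Big[\sup_h\Big(F(h)+\frac12\sum_sz_sh(x_s)\Big)-\frac18\sum_sz_s^2\Big].$$
The empty walk gives $U(F)\ge\sup F$, and (11) gives $U(0)\le5C_0^2D$.

Given $F$ and an input $x$, put $F_z(h)=F(h)+zh(x)/2$ and
$$u(z)=U(F_z)-U(F)-z^2/8 .$$
Then $u(z)\le|z|/2$. Attaching near-optimal walks to a first step shows that $\mathbb E\,u(z)\le0$ for every two-point step of mean zero. That is, $u(z^+)/z^+\le u(z^-)/z^-$. Hence some $\theta\in[-1,1]$ satisfies $u(z)\le\theta z/2$ for all real $z$.

The learner starts from $F=0$ and predicts $+1$ with probability $(1+\theta_t)/2$. On receiving a label $y_t$ with weight $b_t$, it replaces $F$ by $F_{z_t}$, where $z_t=b_ty_t$. This raises $U$ by at most $\theta_tz_t/2+b_t^2/8$. Since $b_t(\ell_t-e_t)=z_t(h(x_t)-\theta_t)/2$, the final function $F$ satisfies
$$\sum_tb_t(\ell_t-e_t)=F(h)-\frac12\sum_t\theta_tz_t\le U(0)+\frac18\sum_tb_t^2 ,$$
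which is (3). ∎
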